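\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\newtheorem{exmp}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}

\title{$Q$ statistics in data depth: identification by ranks and omnibus variants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $Q$ statistic of Liu and Singh (1993) and its variants compare two multivariate samples through depth ranks, taken relative to each sample in turn. We ask whether these ranks can reveal every difference between two populations in dimension $d\ge2$. For each of the Mahalanobis, Projection, Halfspace and Spatial depths, we find two different distributions that give equal probability to all central regions of both. We then construct an explicit depth for which this never happens among distributions that give no mass to hyperplanes. It is affine invariant and weakly continuous, has convex regions, and needs no moments. With this depth, a Kolmogorov--Smirnov variant of the maximum statistic is consistent against every alternative in that class. Its null limit is the Kolmogorov law whenever the density is in $L^p$ for some $p>1$ and has a moment of some positive order. For densities bounded by $C(1+|x|)^{-d}$, a permutation variant detects every local direction at the parametric rate.
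\end{abstract}

\section{Introduction}
Deciding whether two samples come from one population is among the oldest problems of statistics. Given independent samples $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$, the task is to test
$$H_0:F=G\quad\text{vs}\quad H_1:F\ne G.$$
On the line, ranks give a complete solution. For continuous distributions, the Kolmogorov--Smirnov test has a universal critical value, needs no moments, and is omnibus, that is, consistent against every alternative. In $\R^d$, a data depth $D(x;F)$ supplies a ranking from the center outwards. A depth is expected to be affine invariant, maximal at a center of symmetry, decreasing along rays from the deepest point, and zero at infinity \cite{zuo2000}. The sets $\{x:D(x;F)\ge t\}$ are the central regions of $F$.

Depth ranks entered the two-sample problem through the index of Liu and Singh \cite{liu1993},
$$Q(F,G)=P\{D(X;F)\le D(Y;F)\},\qquad X\sim F,\ Y\sim G\text{ independent},$$
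and its empirical version $Q(F_m,G_n)$. Its normal null limit was studied by Zuo and He \cite{zuo2006} and Gnettner et al.\ \cite{gnettner2024}. To gain power, $Q(F_m,G_n)$ and $Q(G_n,F_m)$ have been combined into maximum \cite{shi2023}, minimum, sum and product \cite{chen2023,chen2024,gnettner2024}, and ellipse \cite{shen2025} statistics. Our starting point is the work of Gao et al.\ \cite{gao2024}, who study second-order expansions as a basis for more powerful variants.

How much power can this approach have? Gnettner et al.\ \cite{gnettner2024} suggest that a depth-based test might detect any alternative, since some depths determine the distribution. However, a rank test discards the depth values. Singh et al.\ \cite{singh2022} apply univariate goodness-of-fit statistics to depths, with two-sample versions aimed at scale differences. Guha Niyogi and Dhar \cite{niyogi2026} compare Halfspace depth values, calibrate by permutation, and obtain consistency where this depth determines the distribution, which it does not always do \cite{nagy2021}. Omnibus tests of other kinds are well known, for example those based on distances \cite{bar2004,szekely2004}, kernels \cite{gretton2012} and optimal transport \cite{deb2023}. To our knowledge, no affine invariant depth-rank test with $d\ge2$ has been shown to be both asymptotically distribution-free and omnibus.

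We address three questions:
\begin{itemize}
\item Is there a depth with the four standard properties whose ranks separate any two distributions with densities, without moment conditions?
\item Does it give an omnibus test with a universal critical value, and can its ranks detect all local directions at the parametric rate?
\item Could one of the depths in current use serve the same purpose?
\end{itemize}
Under the mild conditions of \S\ref{s:ass}, the first two answers are yes. The third is no for the four multivariate depths treated in \cite{gao2024}. The construction subtracts a kernel energy from the Cauchy negative log-likelihood. The energy makes the criterion strictly concave in the distribution, which gives identification. The key estimate, Lemma \ref{l:conv}, shows that the criterion still has a unique minimizing matrix, with one kernel weight that works for all distributions and dimensions.

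Section 2 defines the depth and the variants and states the positive results. Section 3 gives a second-order obstruction and the counterexamples for the classical depths. Section 4 contains a short discussion. The lemmas and the proofs of the theorems are in the Appendix. They do not use the expansions of \cite{gao2024}.

\section{Identification by depth ranks}
Throughout, $d\ge2$ is fixed, $N=m+n$, and $m/N$ tends to a limit in $(0,1)$. Positive constants $c,C$ may change from line to line.

Order the pooled sample by decreasing $D(\cdot;F_m)$, breaking ties at random. For $0\le k\le N$, put
$$Z_1(k)=\frac{\#\{X_i\text{ among the first }k\}}{m}-\frac{\#\{Y_j\text{ among the first }k\}}{n}.$$
Define $Z_2(k)$ by the same formula, using $D(\cdot;G_n)$. In the absence of ties, the two $Q$ statistics are averages of these rank curves:
\begin{equation}\label{e:Q}
\frac1N\sum_kZ_1(k)=\frac12-Q(F_m,G_n),\qquad \frac1N\sum_kZ_2(k)=Q(G_n,F_m)-\frac12 .
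\end{equation}
The curves estimate $F(R)-G(R)$ as $R$ runs over the central regions of $F$ and of $G$. We call $(F,G)$ a \emph{blind pair} for $D$ if $F\ne G$ and both population curves vanish, that is,
$$D(X;F)\overset{d}{=}D(Y;F)\quad\text{and}\quad D(X;G)\overset{d}{=}D(Y;G).$$

\subsection{The Cauchy kernel depth}
Write $\tilde x=(x^\top,1)^\top\in\R^{d+1}$. Let $\mathcal S$ be the manifold of positive definite symmetric matrices of size $d+1$ and determinant one. For $A\in\mathcal S$, nonzero $w,z\in\R^{d+1}$, and finite signed measures $\mu,\nu$ on $\R^d$, set
\begin{gather*}
\ell_A(w)=\log\frac{w^\top Aw}{w^\top w},\qquad c_A(w,z)=\frac{w^\top Az}{\sqrt{w^\top Aw\;z^\top Az}},\\
\En_A(\mu,\nu)=\iint\cosh c_A(\tilde x,\tilde y)\,d\mu(x)\,d\nu(y).
\end{gather*}
Our criterion is
\begin{equation}\label{e:Psi}
\Psi(A,F)=\int\ell_A(\tilde x)\,dF(x)-\frac14\En_A(F,F).
\end{equation}
For fixed $A$ all integrands are bounded. Let $A_F$ minimize $\Psi(\cdot,F)$ over $\mathcal S$, and put
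$$q_F(w)=w^\top A_Fw\,\exp\Big\{-\frac12\int\cosh c_{A_F}(w,\tilde y)\,dF(y)\Big\},\qquad L_F(x)=\log q_F(\tilde x).$$
The \emph{Cauchy kernel depth} is
\begin{equation}\label{e:KD}
KD(x;F)=\frac{\min_{z\in\R^d}q_F(\tilde z)}{q_F(\tilde x)}\in(0,1].
\end{equation}
Its central regions are the sublevel sets of $L_F$.

\medskip\noindent\textbf{Remark 1.} Without the $\cosh$ terms, \eqref{e:KD} is the Mahalanobis depth built on the Cauchy maximum likelihood estimates of location and scatter. The lift to $\R^{d+1}$ and the existence theory for those estimates are due to Tyler \cite{tyler1987} and Kent and Tyler \cite{kent1991}; for their geodesic convexity see Auderset et al.\ \cite{auderset2005}. The form $\En_A(F-G,F-G)$ is a squared maximum mean discrepancy \cite{gretton2012}. Passing from a concave functional of $F$ to its derivative, as we do to obtain $L_F$, is the standard construction of a proper scoring rule \cite{gneiting2007}.

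\subsection{Assumptions}\label{s:ass}
Let $\mathcal P$ be the class of distributions under which each affine subspace of dimension $j<d$ has mass less than $(j+1)/(d+1)$. The population results need only membership in $\mathcal P$. For the tests we use the following conditions.
\begin{itemize}
\item[A1.] The distribution gives no mass to any hyperplane.
\item[A2.] It has a density in $L^p(\R^d)$ for some $p>1$, and $E|X|^\gamma<\infty$ for some $\gamma>0$.
\item[A3.] It has a density bounded by $C(1+|x|)^{-d}$.
\item[A4.] The second sample is drawn from $G^{(N)}$, where $\epsilon_N^{-1}(G^{(N)}-F)\to hF$ in total variation for some positive $\epsilon_N\to0$ and some nonzero $h\in L^1(F)$. Also, $F$ and all $G^{(N)}$ satisfy A3 with one constant.
\end{itemize}
\textbf{Remark 2.} A distribution satisfying A1 is in $\mathcal P$, and almost surely so is its empirical distribution once $m\ge d+2$. Both A2 and A3 hold for all log-concave densities, all multivariate $t$ densities including the Cauchy, and their finite mixtures. A4 covers, for example, changes in the location, scatter or weights of a normal or $t$ mixture.

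\subsection{Main results}
\begin{theorem}\label{t:depth}
For every $F\in\mathcal P$, the minimizer $A_F$ exists and is unique. Moreover:
\begin{itemize}
\item[(i)] $KD$ is invariant under invertible affine maps.
\item[(ii)] $1/KD(\cdot;F)$ is smooth and strongly convex. Hence the central regions of positive level are compact and convex, the deepest point is unique, and the depth decreases strictly to zero along every ray from it. A center of central symmetry is the deepest point.
\item[(iii)] If $H_k\to F$ weakly with $H_k\in\mathcal P$, then $L_{H_k}\to L_F$ and $KD(\cdot;H_k)\to KD(\cdot;F)$ uniformly on $\R^d$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{t:id}
Let $F,G\in\mathcal P$ be distinct. Then $L_F-L_G$ is bounded and
\begin{equation}\label{e:mono}
\int(L_F-L_G)\,d(G-F)\ge\frac14\En_{A_F}(G-F,G-F)>0.
\end{equation}
Consequently, for the depth $KD$, either $F(R)>G(R)$ for some central region $R$ of $F$, or $G(R)>F(R)$ for some central region $R$ of $G$. In particular, $KD$ has no blind pair in $\mathcal P$.
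\end{theorem}

\noindent\textbf{Remark 3.} Both rank curves are needed, since moving mass within the contours of $F$ leaves the first one unchanged. The averages \eqref{e:Q} are not enough either. For any depth that orders spherical distributions by $|x|$, two spherical distributions with densities and $P(|X|\ge|Y|)=1/2$ have $Q(F,G)=Q(G,F)=1/2$.

When first moments are finite, classical relatives of \eqref{e:mono} are available. One is the energy inequality for $E|x-X|$ \cite{bar2004,szekely2004}, which is not affine invariant. Another is Minkowski's inequality for the mixed volumes that represent the Oja depth \cite{koshevoy2003}. The Oja depth is not weakly continuous and needs a first moment.

\subsection{Some variants}
By \eqref{e:Q}, the maximum statistic of \cite{shi2023} uses the larger of the absolute averages of the two curves. We use their largest absolute value:
$$T_{m,n}=\sqrt{\frac{mn}{N}}\,\max_{j=1,2}\ \max_k|Z_j(k)|.$$
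Let $\mathbb B$ denote a standard Brownian bridge.

\begin{theorem}\label{t:test}
Let $D=KD$.
\begin{itemize}
\item[(i)] If $F=G$ satisfies A2 or A3, then, in the uniform topology on $[0,1]$,
$$\sqrt{mn/N}\,\big(Z_1(\lfloor Nt\rfloor),Z_2(\lfloor Nt\rfloor)\big)\overset{d}{\longrightarrow}\big(\mathbb B(t),\mathbb B(t)\big).$$
Hence $T_{m,n}\overset{d}{\to}\sup_t|\mathbb B(t)|$.
\item[(ii)] If $F\ne G$ both satisfy A1, then $\liminf T_{m,n}/\sqrt N>0$ almost surely.
\end{itemize}
\end{theorem}

Thus the affine invariant test that rejects when $T_{m,n}>1.358$ has asymptotic level $0.05$ in every dimension, and it is consistent against all alternatives satisfying A1. Taking the maximum of two curves needs no correction, because they have the same limit. Part (i) also gives the usual normal limit of the $Q$ statistics for this depth.

For local power we modify the sum statistic. With $I(x,y,H)=I\{D(x;H)\le D(y;H)\}$, define
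$$K_{m,n}=\frac1{mn}\sum_{i,j}\big|I(X_i,Y_j,F_m)-I(X_i,Y_j,G_n)\big|.$$
Without the absolute value and without ties, this would be $Q(F_m,G_n)+Q(G_n,F_m)-1$. Like $T_{m,n}$, it uses only the two rankings and the sample labels.

\begin{theorem}\label{t:local}
Let $D=KD$ and $U_{m,n}=T_{m,n}+\sqrt NK_{m,n}$.
\begin{itemize}
\item[(i)] If $F=G$ satisfies A3, then $U_{m,n}=O_p(1)$.
\item[(ii)] If A4 holds and $\sqrt N\epsilon_N\to\infty$, then $P(U_{m,n}\ge c\sqrt N\epsilon_N)\to1$ for some $c>0$, and the permutation $p$-value of $U_{m,n}$ tends to zero in probability.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark 4.} The permutation test is valid in finite samples under A1, for $m,n\ge d+2$. Its rate is optimal: for bounded $h$ and $\epsilon_N=O(N^{-1/2})$, samples from $(1+\epsilon_Nh)F$ are contiguous to the null. Permutations can be avoided by the power enhancement device of Fan et al.\ \cite{fan2015}. For any positive $a_N\to0$, the statistic $T_{m,n}+a_N\sqrt NK_{m,n}$ keeps the Kolmogorov null limit under A3. Under A4 it diverges whenever $a_N\sqrt N\epsilon_N\to\infty$.

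\section{Blind pairs for the classical depths}
Three of the classical depths can be handled directly. Below, $\phi$ is the standard normal density in the relevant dimension.

\begin{exmp}[Mahalanobis and Projection depths]
The distribution $F=N(0,I)$ belongs to a blind pair for the Mahalanobis depth, and for the Projection depth based on the median and the median absolute deviation.
\end{exmp}
Let $G$ have density $\phi(x)+\epsilon x_1x_2\varrho(|x|)$, where $\varrho$ is smooth with compact support in $(0,\infty)$ and $\epsilon$ is small. For a unit vector $u$, rotation invariance gives
$$\int\psi(u^\top x)\,xx^\top\varrho(|x|)\,dx=aI+b\,uu^\top,$$
where $b$ is linear in $\varrho$ and independent of $u$. Choose $\varrho\ne0$ so that $b=0$ for both $\psi(t)=t^2$ and $\psi(t)=I\{|t|\le z_{3/4}\}$, where $z_{3/4}$ is the upper normal quartile. Every projection of $G$ is then symmetric, with the same variance and median absolute deviation as under $F$. So each depth is the same function of $|x|$ for $F$ and $G$. Finally, $|X|\overset d=|Y|$.

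\begin{exmp}[Halfspace depth]
The distribution $F$ with independent, identically distributed symmetric $1/2$-stable coordinates belongs to a blind pair for the Halfspace depth.
\end{exmp}
We adapt the example of Nagy \cite{nagy2021}. Let $s$ and $\bar S$ be the density and survival function of a coordinate. Recall that $s$ is positive, decreases on $[0,\infty)$, and has a polynomial tail. For small $\epsilon$, let $G$ have density $\prod_is(x_i)+\epsilon x_1x_2\phi(x)$. If $\sum_i|u_i|=1$, then $u^\top X\overset d=\sigma X^{(1)}$, where $X^{(1)}$ is the first coordinate and $\sigma=(\sum_i|u_i|^{1/2})^2\ge1+|u_1u_2|$. Hence, for $t\ge0$,
\begin{align*}
F(u^\top x\ge t)-\bar S(t)&\ge\tfrac12|u_1u_2|\,t\,s(t),\\
|(G-F)(u^\top x\ge t)|&=\epsilon|u_1u_2|\,|u|^{-3}\,t\,\phi(t/|u|)\le\epsilon d^{3/2}|u_1u_2|\,t\,\phi(t).
\end{align*}
So $G(u^\top x\ge t)\ge\bar S(t)$ for small $\epsilon$, with equality when $u$ is a signed coordinate vector. Since $u^\top x\le\max_i|x_i|$, both $F$ and $G$ have Halfspace depth $\bar S(\max_i|x_i|)$. The perturbation gives zero mass to every centered coordinate cube, so the pair is blind.

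\medskip
For the Spatial depth we use a general criterion. Suppose the depth is a strictly decreasing function of an outlyingness $O(x;H)$. Consider a $C^1$ coordinate box $\Omega=\Theta\times[-r_0,r_0]$ in $\R^d$, with $\Theta$ a closed cube in $\R^{d-1}$. Assume that on $\Omega$ the distribution $F$ has a density bounded away from zero and $O((\theta,r);F)=\text{const}+r$. Let $\mathcal B_M$ consist of the signed densities $\Delta$ on $\Omega$, relative to $d\theta\,dr$, with $\int\Delta=0$, $\|\Delta\|_1\le2$ and $\|\Delta\|_\infty\le M$. On $\Omega$ put
$$s_{\epsilon,\Delta}=\epsilon^{-1}\{O(\cdot;F+\epsilon\Delta)-O(\cdot;F)\}.$$
\begin{itemize}
\item[B1.] There is a bounded kernel $J$ on $\Omega^2$, continuous off the diagonal, such that $s_{\epsilon,\Delta}(x)\to\int J(x,z)\Delta(z)\,dz$ as $\epsilon\downarrow0$, uniformly on $\Omega\times\mathcal B_M$ for each $M$.
\item[B2.] $\Lambda(M):=\limsup_{\epsilon\downarrow0}\sup_{\Delta\in\mathcal B_M}\operatorname{Lip}(s_{\epsilon,\Delta})=o(M)$ as $M\to\infty$.
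\item[B3.] For each $M$, all small $\epsilon$ and all $x$, the map $\Delta\mapsto s_{\epsilon,\Delta}(x)$ is weak* continuous on $\mathcal B_M$.
\end{itemize}

\begin{theorem}\label{t:blind}
Assume B1--B3. Suppose that the form
$$\mathcal J(\nu)=\iint J((\theta,0),(\theta',0))\,\nu(\theta)\nu(\theta')\,d\theta\,d\theta'$$
takes both signs on bounded functions with $\int_\Theta\nu=0$. Then there are blind pairs $(F,G)$ whose densities agree outside $\Omega$ and are arbitrarily close in the uniform norm.
\end{theorem}

Informally, $\mathcal J$ is the second-order term of $Q(F,G)+Q(G,F)$ for perturbations within one contour, up to a positive factor. The theorem says that identification fails when this term is indefinite.

\begin{exmp}[Spatial depth]
For all large $\sigma$, the distribution $F=N(0,\operatorname{diag}(\sigma^2,1,\dots,1))$ belongs to a blind pair for the Spatial depth.
\end{exmp}
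Take $O(x;H)=|S_H(x)|^2$, where $S_H(x)=\int\frac{x-z}{|x-z|}\,dH(z)$. The map $S_F$ is smooth, and $s_{\epsilon,\Delta}=2S_F^\top S_\Delta+\epsilon|S_\Delta|^2$. This gives B1 and B3 with $J(x,z)=2S_F(x)^\top(x-z)/|x-z|$. Splitting the following integral at $|x-z|=M^{-1/d}$ gives B2:
$$|S_\Delta(x)-S_\Delta(y)|\le2|x-y|\int\frac{d|\Delta|(z)}{|x-z|}\le CM^{1/d}|x-y|.$$

We have $S_F(0)=0$, and the derivative at zero is $\mathsf H=E[(|X|^2I-XX^\top)/|X|^3]=\operatorname{diag}(h_1,h_2,\dots,h_2)$, which is positive definite. Let $\xi$ be the norm of the last $d-1$ coordinates of $X$. Then
$$\sigma h_1\le\phi(0)\,E\!\int\frac{\xi^2\,dt}{(t^2+\xi^2)^{3/2}}=2\phi(0),\qquad \sigma h_2\ge E\!\int\frac{t^2\phi(t/\sigma)\,dt}{(t^2+\xi^2)^{3/2}}\to\infty.$$
So $k=h_2/h_1\to\infty$ as $\sigma\to\infty$. For small $\rho$, the contour $\{|S_F|=\rho\}$ is the sphere of points $x_p=S_F^{-1}(\rho p)$, $|p|=1$. Any finite subset of it lies inside a coordinate box of the required kind. If $w=p-p'\ne0$ lies in the first coordinate plane, then
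$$\lim_{\rho\to0}\frac{J(x_p,x_{p'})+J(x_{p'},x_p)}{2\rho}=\frac{w^\top\mathsf H^{-1}w}{|\mathsf H^{-1}w|}=\frac{kw_1^2+w_2^2}{(k^2w_1^2+w_2^2)^{1/2}}.$$
As $k\to\infty$, this tends to $|w_1|$ if $w_1\ne0$, and to $|w_2|$ otherwise. Give the four points $p=(\pm5/13,\pm12/13)$ the weights $\operatorname{sign}(p_1)$. The weighted sum over ordered pairs tends to $(96-80)/13>0$. Two points with opposite weights give a negative sum. The symmetric part of $J$ extends continuously by zero to the diagonal, so the point masses can be replaced by bounded densities. Theorem \ref{t:blind} applies.

\section{Conclusion and discussion}
Depth ranks can carry the full two-sample hypothesis. For the Cauchy kernel depth, the two rank curves separate all distributions in $\mathcal P$. They give an affine invariant omnibus test, with the univariate Kolmogorov limit under A2 or A3. For four classical depths, the two population curves can vanish although $F\ne G$. This negative statement concerns those curves. It does not cover procedures that use other features, such as a change in the variance of the sum statistic.

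Our results are for fixed dimension, and the constant in Theorem \ref{t:local} depends on the direction $h$. We have not studied finite-sample power numerically. Computing the sample depth requires one geodesically convex minimization, whose objective costs $O(m^2d)$ operations. The kernel $\cosh$ and the weight $1/4$ were chosen for simplicity, and their best choice is open.

\section{Appendix}
\subsection{Lemmas and their proofs}
\begin{lemma}\label{l:conv}
Let $A\in\mathcal S$, let $B$ be symmetric with trace zero, and put $A_t=A^{1/2}e^{tB}A^{1/2}$. For nonzero $w_1,w_2$, write $\ell_i(t)=\ell_{A_t}(w_i)$ and $c(t)=c_{A_t}(w_1,w_2)$. Then $\ell_i''\ge0$, with equality only if $A^{1/2}w_i$ is an eigenvector of $B$, and
$$(\cosh c)''\le\tfrac32(\ell_1''+\ell_2'').$$
\end{lemma}
\textbf{Proof of Lemma \ref{l:conv}.} Let $u_i$ be the unit vector in the direction of $e^{tB/2}A^{1/2}w_i$. Put $b_i=u_i^\top Bu_i$ and $v_i=(B-b_i)u_i$. Differentiation gives $\ell_i'=b_i$ and $\ell_i''=|v_i|^2$, which proves the first claim. Set
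$$\bar b=\frac{b_1+b_2}2,\qquad \beta=\frac{b_1-b_2}2,\qquad s=\frac{|v_1|^2+|v_2|^2}2=\bar b'.$$
We have $c=u_1^\top u_2$, which is a constant multiple of $w_1^\top A_tw_2\,e^{-(\ell_1+\ell_2)/2}$. Hence
$$c'=u_1^\top(B-\bar b)u_2,\qquad c''=u_1^\top(B-\bar b)^2u_2-sc.$$
The first identity gives $c'+\beta c=u_1^\top v_2$ and $c'-\beta c=v_1^\top u_2$. Therefore
$$c'^2+\beta^2c^2\le s.$$
Since $(B-\bar b)^2=(B-b_1)(B-b_2)+\beta^2$, the second gives $c''=v_1^\top v_2+\beta^2c-sc$. Now $|c|\le1$, $|v_1^\top v_2|\le s$ and $0\le c\sinh c\le c^2\cosh c$. Thus
\begin{align*}
(\cosh c)''&=c'^2\cosh c+(v_1^\top v_2+\beta^2c-sc)\sinh c\\
&\le(c'^2+\beta^2c^2)\cosh1+s\sinh1\le es\le3s.\qquad\square
\end{align*}

\begin{lemma}\label{l:pos}
For every $A\in\mathcal S$ and every finite signed measure $\Delta\ne0$ on $\R^d$, we have $\En_A(\Delta,\Delta)>0$.
\end{lemma}
\textbf{Proof of Lemma \ref{l:pos}.} With $u(x)=A^{1/2}\tilde x/|A^{1/2}\tilde x|$,
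$$\En_A(\Delta,\Delta)=\sum_{k\ge0}\frac1{(2k)!}\Big|\int u(x)^{\otimes2k}\,d\Delta(x)\Big|^2.$$
If this vanishes, the image of $\Delta$ annihilates all even polynomials. By the Stone--Weierstrass theorem, its image in projective space is zero. The map $x\mapsto\{\pm u(x)\}$ is an embedding, so $\Delta=0$. $\square$

\begin{lemma}\label{l:min}
Let $F\in\mathcal P$.
\begin{itemize}
\item[(i)] $\Psi(\cdot,F)$ has a unique minimizer, and its Hessian there is positive definite.
\item[(ii)] If $H_N\in\mathcal P$ and $H_N\to F$ weakly, then $A_{H_N}\to A_F$ and $\|L_{H_N}-L_F\|_\infty\to0$.
\item[(iii)] If these $H_N$ satisfy A1 and $\hat H$ is the empirical distribution of $m$ or $n$ independent draws from $H_N$, then $\|L_{\hat H}-L_{H_N}\|_\infty=O_p(N^{-1/2})$.
\item[(iv)] Under A4, $L_{G^{(N)}}=L_F+\epsilon_N\kappa+o(\epsilon_N)$ uniformly, for a bounded continuous function $\kappa$.
\end{itemize}
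\end{lemma}
\textbf{Proof of Lemma \ref{l:min}.} (i) Membership in $\mathcal P$ means that $P(\tilde X\in V)<\dim V/(d+1)$ for every proper nonzero subspace $V\subset\R^{d+1}$. Let $B\ne0$ be symmetric with trace zero. Its eigenspaces are proper and their dimensions sum to $d+1$. So $A^{1/2}\tilde X$ lies outside all of them with positive probability. Lemma \ref{l:conv} gives
$$\frac{d^2}{dt^2}\Psi(A_t,F)\ge\frac14\int\frac{d^2}{dt^2}\ell_{A_t}(\tilde x)\,dF(x)>0.$$
Any two points of $\mathcal S$ are joined by such a curve. This proves uniqueness and the Hessian statement.

For existence, let $\lambda_1\le\dots\le\lambda_{d+1}$ be the eigenvalues of $B$, and let $V_j$ be the span of the first $j$ eigenvectors. The energy term is bounded, so dominated convergence gives
\begin{align*}
\lim_{t\to\infty}\frac{\Psi(e^{tB},F)}t&=\lambda_{d+1}-\sum_{j=1}^d(\lambda_{j+1}-\lambda_j)P(\tilde X\in V_j)\\
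&>\lambda_{d+1}-\sum_{j=1}^d(\lambda_{j+1}-\lambda_j)\frac j{d+1}=\frac{\operatorname{tr}B}{d+1}=0.
\end{align*}
Thus $\Psi(e^{tB},F)>\Psi(I,F)$ for some $t>0$. This persists for nearby $B$ by continuity, and for larger $t$ by convexity. Compactness of $\{\|B\|=1\}$ shows that $\{A:\Psi(A,F)\le\Psi(I,F)\}$ is compact.

(ii) The functions $\ell_A(w)$ and $c_A(w,z)$ depend on $w,z$ only through their directions. They are smooth in $A$ and these directions, which range over a compact sphere. Hence $\Psi(\cdot,H_N)\to\Psi(\cdot,F)$ locally uniformly, with all derivatives. On the boundary of any small ball about $A_F$, the function $\Psi(\cdot,H_N)$ eventually exceeds its value at $A_F$. By convexity its minimizer is inside the ball. The same smoothness gives the uniform convergence of
\begin{equation}\label{e:L}
L_H(x)-\log|\tilde x|^2=\ell_{A_H}(\tilde x)-\tfrac12\En_{A_H}(\delta_x,H).
\end{equation}

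(iii) Fix a small coordinate ball about $A_F$. For all $H\in\mathcal P$ in a weak neighborhood of $F$, this ball contains $A_H$, and the Hessian of $\Psi(\cdot,H)$ is at least $cI$ on it. Since $\hat H\to F$ weakly in probability, with probability tending to one
$$|A_{\hat H}-A_{H_N}|\le C\,|\nabla\Psi(A_{H_N},\hat H)-\nabla\Psi(A_{H_N},H_N)|.$$
The difference on the right is the error of a $V$-statistic with a uniformly bounded kernel, so it is $O_p(N^{-1/2})$. With $A=A_{H_N}$ and $\Delta=\hat H-H_N$, the Cauchy--Schwarz inequality gives
$$E\sup_x\En_A(\delta_x,\Delta)^2\le\cosh(1)\,E\,\En_A(\Delta,\Delta)=O(N^{-1}).$$
The right side of \eqref{e:L} is locally Lipschitz in the matrix, uniformly in $x$ and the measure. This proves (iii).

(iv) The map $(A,\Delta)\mapsto\nabla\Psi(A,F+\Delta)$ is $C^1$ when signed measures carry the total variation norm. By (i) and the implicit function theorem, it has a unique zero near $A_F$, which is $C^1$ in $\Delta$. By (ii), this zero is $A_{G^{(N)}}$ when $\Delta=G^{(N)}-F$ and $N$ is large. Apply the chain rule to \eqref{e:L}. $\square$

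\medskip
For an integer $r\ge2$, let $\mathcal Q(r,M)$ be the class of positive functions $q$ on $\R^{d+1}\setminus\{0\}$ that are homogeneous of degree two and satisfy $\nabla^2q\ge I/M$ and $\|\log q\|_{C^r(S^d)}\le M$.

\begin{lemma}\label{l:shape}
(i) For every $r\ge2$ and compact $\mathcal S_0\subset\mathcal S$, there is $M$ such that $q_F\in\mathcal Q(r,M)$ whenever $A_F\in\mathcal S_0$.

(ii) Uniformly in $q\in\mathcal Q(r,M)$, $t\in\R$ and $\delta>0$,
$$\int I\{|\log q(\tilde x)-t|\le\delta\}\,(1+|x|)^{-d}\,dx\le C\delta.$$
\end{lemma}
\textbf{Proof of Lemma \ref{l:shape}.} (i) The derivative bounds follow from smoothness of the kernel. For the Hessian, use the coordinates $A_F^{1/2}w$. In these coordinates $q_F(w)=|w|^2g(w/|w|)^2$, where $g=e^{-\mu/4}$ and $\mu(u)$ is an average of functions $\cosh(u^\top z)$ with $|z|=1$. Along a great circle with unit speed, $c=u^\top z$ satisfies $|c'|\le1$ and $c''=-c$. Hence $|\mu'|\le\sinh1$ and $\mu''\le\cosh1<2$, so $g+g''\ge g/2$. Let $u,e$ be orthonormal. The second derivative of $q_F/2$ at $u$ in the direction $au+be$ equals
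$$(ag+bg')^2+b^2g(g+g'')\ge g^2\big\{(a-b\mu'/4)^2+b^2/2\big\}.$$
This is at least an absolute positive constant times $a^2+b^2$.

(ii) The minimizer $x_0$ of $x\mapsto q(\tilde x)$ is bounded, because $e^{-M}|\tilde x_0|^2\le q(\tilde x_0)\le q(\tilde 0)\le e^M$. Use polar coordinates about $x_0$, with radius $\rho$. Then $\partial_\rho q\ge\rho/M$ and $q\le C(1+\rho^2)$. Since $d\ge2$,
$$(1+|x|)^{-d}\rho^{d-1}\le\frac{C\rho}{1+\rho^2}\le C\,\partial_\rho\log q.$$
Integrate along each ray. $\square$

\begin{lemma}\label{l:donsker}
Suppose $F$ satisfies A2 or A3. There is $r$ such that, for every $M$, the sets $\{x:\log q(\tilde x)\le t\}$ and $\{x:\log q(\tilde x)<t\}$, with $q\in\mathcal Q(r,M)$ and $t\in\R$, form an $F$-Donsker class.
\end{lemma}
\textbf{Proof of Lemma \ref{l:donsker}.} There is $\beta\in(0,1]$, independent of $r$ and $M$, such that
\begin{equation}\label{e:shell}
F\{|\log q(\tilde x)-t|\le\delta\}\le C\delta^\beta,\qquad 0<\delta\le1,
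\end{equation}
uniformly over the class. Under A3 this is Lemma \ref{l:shape}(ii), with $\beta=1$. Under A2, that lemma and the Markov and H\"older inequalities bound the left side by $CR^{-\gamma}+C(R^d\delta)^{1-1/p}$ for $R\ge1$. Take $R=\delta^{-1/(2d)}$.

A ball of $C^r(S^d)$ has uniform $\delta$-entropy $O(\delta^{-d/r})$ \cite[Theorem 2.7.1]{vw1996}. So the functions $\log q(\tilde x)$ have a uniform $\delta$-net, drawn from the class, with at most $\exp(C\delta^{-d/r})$ members. For each member $L$, cut the line at points $-\infty=t_0<\dots<t_k=\infty$ into $k=\lceil1/\delta\rceil$ intervals of equal probability for $L(X)$. The brackets
$$\big[\{L\le t_i-\delta\},\ \{L\le t_{i+1}+\delta\}\big]$$
cover our sets. By \eqref{e:shell}, their $L^2(F)$ size is at most $C\delta^{\beta/2}$. The bracketing entropy at size $\eta$ is therefore $O(\eta^{-2d/(\beta r)})$. For $r>d/\beta$ its square root is integrable at zero, which implies the Donsker property \cite[Theorem 2.5.6]{vw1996}. $\square$

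\medskip
From now on write $\hat L_1=L_{F_m}$ and $\hat L_2=L_{G_n}$.

\begin{lemma}\label{l:det}
Let $\Phi$ be a distribution function with Lipschitz constant $C_0$, and let $L$ be a function on $\R^d$. Suppose that the empirical distribution functions of the $L(X_i)$ and of the $L(Y_j)$ are uniformly within $\delta$ of $\Phi$, and that $\|\hat L_j-L\|_\infty\le\delta$ for $j=1,2$. Then $\max_{j,k}|Z_j(k)|$ and $K_{m,n}$ are at most $(2+4C_0)\delta$.
\end{lemma}
\textbf{Proof of Lemma \ref{l:det}.} An initial segment of either ranking lies between $\{L<t-\delta\}$ and $\{L\le t+\delta\}$ for some $t$. Its share of either sample is thus between $\Phi(t-\delta)-\delta$ and $\Phi(t+\delta)+\delta$. A pair counted by $K_{m,n}$ has $|L(X_i)-L(Y_j)|\le2\delta$. For each $i$, the share of such $j$ is at most $4C_0\delta+2\delta$. $\square$

\subsection{Proofs of the theorems}
\textbf{Proof of Theorem \ref{t:depth}.} Existence, uniqueness and (iii) follow from Lemma \ref{l:min}. An invertible affine map acts on $\tilde x$ by an invertible matrix $W$. The corresponding bijection
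$$A\mapsto|\det W|^{2/(d+1)}W^{-\top}AW^{-1}$$
of $\mathcal S$ preserves the cosines, and changes $\Psi$ by a finite constant independent of $A$. So it maps minimizer to minimizer and changes $q_F$ by a constant factor, which cancels in \eqref{e:KD}. This proves (i). Strong convexity is Lemma \ref{l:shape}(i). By (i), a point reflection preserving $F$ fixes the unique deepest point. This proves (ii). $\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{t:id}.} Boundedness follows from \eqref{e:L}. Put $\Delta=G-F$. Expanding the quadratic term in \eqref{e:Psi} gives
$$\int\big(L_F(x)-\log|\tilde x|^2\big)\,d\Delta(x)=\Psi(A_F,G)-\Psi(A_F,F)+\tfrac14\En_{A_F}(\Delta,\Delta).$$
Add the same identity with $F$ and $G$ exchanged:
\begin{align*}
\int(L_F-L_G)\,d\Delta={}&\big[\Psi(A_F,G)-\Psi(A_G,G)\big]+\big[\Psi(A_G,F)-\Psi(A_F,F)\big]\\
&+\tfrac14\En_{A_F}(\Delta,\Delta)+\tfrac14\En_{A_G}(\Delta,\Delta).
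\end{align*}
Both brackets are nonnegative by minimality, so Lemma \ref{l:pos} gives \eqref{e:mono}.

Suppose that neither kind of central region exists. Then $L_F(Y)$ is stochastically no larger than $L_F(X)$, and $L_G(X)$ is stochastically no larger than $L_G(Y)$. For each $t$, the functions $\min(L_F,t)$ and $\min(L_G,t)$ are bounded, and so
$$\int\big\{\min(L_F,t)-\min(L_G,t)\big\}\,d\Delta\le0.$$
The integrand is bounded by $\|L_F-L_G\|_\infty$. Letting $t\to\infty$ contradicts \eqref{e:mono}. $\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{t:test}.} (i) Take $r$ from Lemma \ref{l:donsker}. By Lemmas \ref{l:min}(ii) and \ref{l:shape}(i), there is $M$ such that, almost surely, $q_F$, $q_{F_m}$ and $q_{G_n}$ eventually lie in $\mathcal Q(r,M)$. Also, $\delta_N=\max_j\|\hat L_j-L_F\|_\infty\to0$.

On the class of Lemma \ref{l:donsker}, the processes $\sqrt m(F_m-F)$ and $\sqrt n(G_n-F)$ are asymptotically equicontinuous with respect to the $F$-mass of symmetric differences. Open and closed sublevel sets differ by $F$-null sets. Hence the largest group of tied observations has size $o_p(\sqrt N)$.

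Let $Z_0$ be the rank curve obtained by ordering the pooled sample by increasing $L_F$. Let $t_k$ and $\hat t_{jk}$ be the $k$th smallest pooled values of $L_F$ and $\hat L_j$. They differ by at most $\delta_N$, so
$$\{\hat L_j\le\hat t_{jk}\}\,\triangle\,\{L_F\le t_k\}\subset\{|L_F-t_k|\le2\delta_N\}.$$
By \eqref{e:shell}, the $F$-mass of this set tends to zero uniformly in $k$. Equicontinuity and the bound on ties give $\max_k|Z_j(k)-Z_0(k)|=o_p(N^{-1/2})$.

The pooled values of $L_F$ are independent with a common continuous distribution. Thus $Z_0$ is the partial sum process of a uniform random ordering of $m$ copies of $1/m$ and $n$ copies of $-1/n$. These numbers have sum zero and sum of squares $N/(mn)$. The normalized partial sums converge to a Brownian bridge \cite[Theorem 24.1]{bill1968}.

(ii) By Theorem \ref{t:id} and symmetry, we may assume that $L_F(X)$ and $L_F(Y)$ have different distribution functions. Choose a common continuity point $t$ at which they differ. Almost surely $\|\hat L_1-L_F\|_\infty\to0$, so the Glivenko--Cantelli theorem gives
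$$(F_m-G_n)\{\hat L_1\le t\}\to(F-G)\{L_F\le t\}\ne0.$$
The left side is a value of $Z_1$. $\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{t:local}.} (i) By Lemma \ref{l:shape}(ii), $L_F(X)$ has a bounded density. Lemma \ref{l:min}(iii) and the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality allow us to apply Lemma \ref{l:det} with $\delta=O_p(N^{-1/2})$.

(ii) Write $L=L_F$ and $\epsilon=\epsilon_N$. By Lemma \ref{l:min}, uniformly on $\R^d$,
\begin{equation}\label{e:exp}
\hat L_1=L+O_p(N^{-1/2}),\qquad \hat L_2=L+\epsilon\kappa+o_p(\epsilon).
\end{equation}
Dividing \eqref{e:mono} by $\epsilon^2$ and passing to the limit gives
\begin{equation}\label{e:kappa}
-\int\kappa h\,dF\ge\tfrac14\En_{A_F}(hF,hF)>0.
\end{equation}

Suppose first that $\zeta=\int_{\{L\le t\}}h\,dF\ne0$ for some $t$. The distributions of $L$ under $F$ and $G^{(N)}$ have uniformly bounded densities. By \eqref{e:exp} and the DKW inequality,
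$$(F_m-G_n)\{\hat L_1\le t\}=(F-G^{(N)})\{L\le t\}+O_p(N^{-1/2})=-\epsilon\zeta+o_p(\epsilon).$$
This gives the required lower bound for $T_{m,n}$.

Otherwise $E[h(X)\mid L(X)]=0$. By \eqref{e:kappa}, $\kappa(X)$ is then not almost surely a function of $L(X)$. So there are rationals $a$ and $b>0$ for which the sets
$$S_+=\{\kappa>a+2b\},\qquad S_-=\{\kappa<a-2b\}$$
both have positive conditional probability given $L(X)$, on an event of positive probability. Let $f_\pm$ be the density of the image under $L$ of $F$ restricted to $S_\pm$. These are bounded and integrable, so $z\mapsto\int f_+(t)f_-(t+z)\,dt$ is continuous. It is positive at zero. Hence the set
$$W_N=\{(x,y)\in S_+\times S_-:\ b\epsilon\le L(y)-L(x)\le2b\epsilon\}$$
has $F\otimes F$-mass $(c_0+o(1))\epsilon$, with $c_0>0$. Each section with $y$ fixed has $F$-mass $O(\epsilon)$. So replacing the second factor by $G^{(N)}$ changes the mass by $O(\epsilon^2)$. The share of sample pairs $(X_i,Y_j)$ in $W_N$ has variance $O(\epsilon/N)=o(\epsilon^2)$, and therefore equals $(c_0+o_p(1))\epsilon$. By \eqref{e:exp}, uniformly on $W_N$,
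$$\hat L_1(y)-\hat L_1(x)\ge b\epsilon-o_p(\epsilon),\qquad \hat L_2(y)-\hat L_2(x)\le-2b\epsilon+o_p(\epsilon).$$
With probability tending to one, the two rankings disagree on all these pairs, and $K_{m,n}\ge c_0\epsilon/2$.

It remains to bound the statistic $U^*$ computed after a uniform random permutation. Put $H_N=(mF+nG^{(N)})/N$. The permuted data have the law of $N$ independent draws from this mixture, conditioned on exactly $m$ draws coming from the first component. So the first $m$ permuted observations have a density with respect to $H_N^{\otimes m}$ that is at most
$$\frac{\max_kP\{\operatorname{Bin}(n,m/N)=k\}}{P\{\operatorname{Bin}(N,m/N)=m\}}=O(1).$$
The same holds for the last $n$. Each hypothesis of Lemma \ref{l:det} involves only one of the two groups. Take $L_{H_N}$ as the function in that lemma, and its distribution function under $H_N$ as $\Phi$. By Lemmas \ref{l:min}(iii) and \ref{l:shape} and the DKW inequality, the hypotheses hold with $\delta=O_p(N^{-1/2})$ and a fixed $C_0$. Hence $U^*=O_p(1)$. Since $U_{m,n}\to\infty$ in probability, the expected $p$-value $P(U^*\ge U_{m,n})$ tends to zero. $\square$

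\medskip\noindent
\textbf{Proof of Theorem \ref{t:blind}.} We look for $\Delta\ne0$ whose images under both $r$ and $r+\epsilon s_{\epsilon,\Delta}$ vanish.

\emph{Step 1: the search space.} Choose admissible $\nu_0,\nu_1$ of $L^1$ norm one with $\mathcal J(\nu_0)<0<\mathcal J(\nu_1)$. They are linearly independent. For $\lambda\in[0,1]$, put
$$\nu_\lambda=(1-\lambda)\nu_0+\lambda\nu_1,\qquad s_\lambda(\theta)=\int J((\theta,0),(\theta',0))\,\nu_\lambda(\theta')\,d\theta'.$$
The elements of the span of $\nu_0,\nu_1$ that this integral operator sends to constants have $\mathcal J=0$. So they form at most a line. Replacing $\nu_1$ by $-\nu_1$ if needed, we may assume that no $s_\lambda$ is constant. The function $s_\lambda(\theta)$ is jointly continuous. By compactness there is $w>0$ with the following property. For each $\lambda$ there are a number $y$ and two balls $V,V+b\subset\Theta$, of a radius independent of $\lambda$, with $s_\lambda\le y-2w$ on $V$ and $s_\lambda\ge y+2w$ on $V+b$.

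We choose $\eta$ small, then $\delta$ small, then $M$ large, then $\epsilon$ small. The symbols $o$ and $O$ below refer to the last limit and are uniform over the search space. Constants $C$ do not depend on these four parameters. Let $\chi$ be a smooth probability density supported in $[-\delta,\delta]$. Let $\mathcal C$ be the set of functions $\Gamma$ supported in $\{|r|\le2\delta\}$ with
$$\int\Gamma(\theta,r)\,d\theta=0\ \text{ for a.e. }r,\qquad\|\Gamma\|_1\le\eta,\qquad\|\Gamma\|_\infty\le M.$$
This set is convex, and it is compact and metrizable in the weak* topology. For $(\lambda,\Gamma)\in[0,1]\times\mathcal C$, put $\Delta=\chi(r)\nu_\lambda(\theta)+\Gamma\in\mathcal B_{2M}$ and
$$s=s_{\epsilon,\Delta},\qquad u=r+\epsilon s,\qquad g(r)=\int s(\theta,r)\nu_\lambda(\theta)\,d\theta.$$
The kernel $J$ is bounded, and is uniformly continuous once a small ball is removed from the $\theta$-integration. So B1 gives, for $|r|\le2\delta$,
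\begin{equation}\label{e:om}
|s(\theta,r)-s_\lambda(\theta)|\le C\eta+\omega(\delta)+o(1),\qquad|g(r)-g(0)|\le\omega(\delta)+o(1).
\end{equation}
Here $\omega$ depends only on $J,\nu_0,\nu_1$, and $\omega(\delta)\to0$ as $\delta\to0$. We take $\eta<\min_\lambda\|\nu_\lambda\|_1$, and make the first bound smaller than $w$, $-\mathcal J(\nu_0)$ and $\mathcal J(\nu_1)$. Then $\Delta\ne0$. Moreover, $g(0)<0$ when $\lambda=0$ and $g(0)>0$ when $\lambda=1$.

\emph{Step 2: a correction.} We claim that for each $(\lambda,\Gamma)$ there is $\Gamma^*\in\mathcal C$ with
\begin{equation}\label{e:corr}
\int\psi(u)\,(\chi\nu_\lambda+\Gamma^*)\,d\theta\,dr=\epsilon g(0)\int\psi'\chi\qquad\text{for all }\psi\in C^1(\R).
\end{equation}
For fixed $\theta$, the map $r\mapsto u$ has a Lipschitz inverse $r_\theta$ on $[-2\delta,2\delta]$. It satisfies $r_\theta(t)=t-\epsilon s(\theta,t)+O(\epsilon^2)$ and $r_\theta'=1+O(\epsilon)$. Define
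$$e(t)=\frac1\epsilon\int\nu_\lambda(\theta)\int_{r_\theta(t)}^t\chi(r)\,dr\,d\theta-g(0)\chi(t),$$
extended by zero. Then $e$ is supported in $[-3\delta/2,3\delta/2]$, has Lipschitz constant $O(1)$, and equals $\chi\,(g-g(0))+O(\epsilon)$. Since $\int\nu_\lambda=0$, integration by parts gives
\begin{equation}\label{e:base}
\int\psi(u)\,\chi\nu_\lambda\,d\theta\,dr=\epsilon\int\psi'\,\big(e+g(0)\chi\big).
\end{equation}
Let $k$ be a smooth probability density supported in $[y-w,y+w]$, obtained by translating a fixed one. Put
$$\gamma(r,z)=\partial_z\{e(r+\epsilon z)k(z)\}.$$
This is supported in $\{|r|\le2\delta\}$, and it satisfies
\begin{equation}\label{e:gam}
\int\gamma\,dz=0,\qquad\iint\psi(r+\epsilon z)\,\gamma\,dr\,dz=-\epsilon\int\psi'e.
\end{equation}
By \eqref{e:om}, $\|\gamma\|_1\le C\omega(\delta)+o(1)$ and $\|\gamma\|_\infty\le C\|\chi\|_\infty+o(1)$.

We lift $\gamma$ to $\Omega$. For $a\in V$ and $|r|\le2\delta$, let $\sigma(\tau)=\max_{0\le\tau'\le\tau}s(a+\tau'b,r)$, for $0\le\tau\le1$. This Lipschitz function rises from below $y-w$ to above $y+w$. It equals $s(a+\tau b,r)$ at $d\sigma$-almost every $\tau$. Define $\Gamma^*$ by
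$$\int\varphi\,\Gamma^*=\frac1{|V|}\int_V\int\int_0^1\varphi(a+\tau b,r)\,\gamma(r,\sigma(\tau))\,\sigma'(\tau)\,d\tau\,dr\,da.$$
The substitution $z=\sigma(\tau)$ shows that the image of $\Gamma^*$ under $(r,s)$ is $\gamma\,dr\,dz$, and that $\|\Gamma^*\|_1\le\|\gamma\|_1\le\eta$. Substituting $\theta=a+\tau b$ for $a$ gives
$$\|\Gamma^*\|_\infty\le C\|\gamma\|_\infty\operatorname{Lip}(s)\le C\|\chi\|_\infty\{\Lambda(2M)+1\}\le M,$$
where the last step holds for large $M$ by B2. Now \eqref{e:base} and \eqref{e:gam} give $\Gamma^*\in\mathcal C$ and \eqref{e:corr}.

\emph{Step 3: a fixed point.} Assign to $(\lambda,\Gamma)$ the set of pairs $(\lambda^*,\Gamma^*)$, where $\lambda^*$ is the point of $[0,1]$ nearest to $\lambda-g(0)$ and $\Gamma^*\in\mathcal C$ satisfies \eqref{e:corr}. These sets are nonempty and convex. Along a convergent sequence of pairs $(\lambda,\Gamma)$, B3 and bounded convergence show that $g(0)$ converges and $\psi(u)$ converges in $L^1$. So the correspondence has a closed graph.

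By the Kakutani--Fan--Glicksberg theorem \cite{glicksberg1952}, such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point. The signs of $g(0)$ in Step 1 exclude $\lambda=0$ and $\lambda=1$ there. Hence $g(0)=0$, and \eqref{e:corr} says that the image of $\Delta$ under $u$ vanishes. Its image under $r$ vanishes by construction.

For small $\epsilon$, $G=F+\epsilon\Delta$ is a probability distribution different from $F$. On $\Omega$, the functions $r$ and $u$ are $O(\cdot;F)$ and $O(\cdot;G)$ up to an additive constant. So $(F,G)$ is a blind pair, and $\epsilon$ can be taken arbitrarily small. $\square$

\end{document}
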